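\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\PoA}{PoA}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The Price of Anarchy in a Density-Penalized Mean Field Game]
{The Price of Anarchy in a Density-Penalized Mean Field Game: When Are Discrete Initial Data the Worst?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we ask how much is lost to selfish play in the one-shot mean field game of Graber and Zimmerman, where each player pays the squared distance traveled plus the density at the destination.
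We find the exact worst-case price of anarchy over all initial measures on $\R^d$ with finite second moment, and we identify every worst case.
On the line the constant is $5/(3\cdot 2^{2/3})\approx 1.0499$, and it is attained precisely by sums of sufficiently separated Dirac masses.
For $d\ge2$ it stays below $1.082$, compared with the bound $4/3$ from the theory of congestion games.
There the worst initial measures are sums of Barenblatt profiles, and the supremum over measures with $n$ atoms falls short by an amount of exact order $n^{-2/d}$.
We obtain the corresponding results for every positive power of the density.
Finally, in dimension one, we show that the same constants bound the price of anarchy of variational equilibria when the density is also a running cost.
\end{abstract}

\maketitle

\section{Introduction}

Mean field games \cite{LL,HMC} describe Nash equilibria among a continuum of small agents.
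In the deterministic case with quadratic Hamiltonian, an equilibrium is formally a solution of
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_t u+\frac12|\nabla u|^2=F(\rho), & x\in\R^d,\ t\in(0,T),\\
\partial_t\rho-\nabla\cdot(\rho\nabla u)=0, & x\in\R^d,\ t\in(0,T),\\
\rho(\cdot,0)=m,\quad u(\cdot,T)=G(\rho(\cdot,T)).
\end{cases}
\end{equation}
When $F=0$, $G(\rho)=\rho^q$ with $q>0$, and $T=1/2$, players move in straight lines.
A player who goes from $x$ to $y$ then pays
\begin{equation}\label{eq:J}
J(x,y,f)=|x-y|^2+f(y)^q,
\end{equation}
where $f$ is the final density.
Following Graber and Zimmerman \cite{GZ}, we call a measure $\pi$ on $\R^d\times\R^d$ a \emph{Nash equilibrium} if
\begin{enumerate}
\item its first marginal is $m$,
\item its second marginal has a continuous density $f$, and
\item $y$ minimizes $J(x,\cdot,f)$ for $\pi$-a.e.\ $(x,y)$.
\end{enumerate}
Throughout, $m$ belongs to the set $\mathcal P_2$ of probability measures on $\R^d$ with finite second moment.
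We call $m$ \emph{discrete} if it is a finite sum $\sum_j a_j\delta_{x_j}$.

For $d=q=1$ and discrete $m$, it is shown in \cite{GZ} that each atom spreads into a parabolic ``bubble.''
A central planner would make the bubbles wider, because selfish players ignore the congestion they impose on others.
The ratio of the average cost at equilibrium to the planner's average cost is the \emph{price of anarchy}.
No population is more crowded than a Dirac mass, so it is natural to ask whether the initial data of \cite{GZ} are the ones for which this ratio is largest.

The best general bound we know of comes from nonatomic congestion games \cite{RT,R,CSS}.
It is $4/3$ for $q=1$ and $(1-q(q+1)^{-1-1/q})^{-1}$ in general.
Its proof applies to \eqref{eq:J}, and it is sharp on networks, but it makes no use of the geometry of $\R^d$.
Blanchet and Carlier \cite{BC} define the ratio for a class of one-shot games with transport and congestion costs, and compute it numerically in an example.
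For mean field games, Carmona, Graves, and Tan \cite{CGT} compute it in linear quadratic models.
Cardaliaguet and Rainer \cite{CR} estimate the efficiency loss in second order games, with constants that depend on the regularity of the data.
We have not found a sharp bound, valid for all initial measures, for a mean field game on $\R^d$ with local power coupling.

This article has four goals:
\begin{enumerate}
\item find the largest possible price of anarchy for \eqref{eq:J}, for every $d\geq1$ and $q>0$;
\item find all the initial measures that attain it;
\item when these are not atomic, determine how close $n$ atoms can come; and
\item for $d=1$, extend the bound to variational equilibria of \eqref{eq:mfg} when $F$ and $G$ are both nonnegative multiples of $\rho^q$.
\end{enumerate}
For $q=1$, discrete data turn out to be the worst if and only if $(1+\frac1{d+3})^{d+2}\le2$.
This holds on the line, because $125<128$, and in no other dimension.

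We work first with discrete data.
For each atom, we transport its selfish bubble onto the planner's bubble, and we show that the walls between neighboring bubbles contribute with a favorable sign.
Several ingredients are borrowed.
Matching two measures through a third is the generalized geodesic construction of \cite{AGS}, which is used in \cite{BC} to prove uniqueness of equilibria.
Combining a Brenier map, an inequality between trace and determinant, and an integration by parts is a standard route to sharp inequalities \cite{McC,CNV}.

\section{Reformulation of the efficiency problem}\label{sec:reform}

We use the abbreviations
\[
p=q+1,\qquad k=qd,\qquad \kappa=2p/k,
\]
and we write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $d$ and $q$.
For $g\in\mathcal P_2$, set
\[
K(g)=W_2^2(m,g),\qquad U(g)=\int g^p,\qquad S(g)=K(g)+U(g).
\]
Here $W_2$ is the quadratic Wasserstein distance, and $U(g)=\infty$ if $g$ has no density.
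Thus $S(g)$ is the least average cost of producing the final density $g$.

The first lemma is a version of the variational principle of \cite{BC}.
We include a proof, since $m$ may be singular and the space is not compact.

\begin{lemma}\label{lem:var}
Let $\lambda\in\{1,p\}$.
The functional $V_\lambda=K+\frac\lambda pU$ has a unique minimizer $f_\lambda$.
The game with cost $|x-y|^2+\lambda f(y)^q$ has a unique equilibrium, namely the optimal transport plan between $m$ and $f_\lambda$.
Moreover:
\begin{enumerate}
\item $|y|^2+\lambda f_\lambda(y)^q$ is convex;
\item $x=y+\frac\lambda2\nabla f_\lambda^q(y)$ almost everywhere for this plan;
\item $f_\lambda\lesssim1$, and $f_\lambda(y)\to0$ as $|y|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sublevel sets of $V_\lambda$ are tight, $K$ and $U$ are weakly lower semicontinuous, $K$ is convex, and $U$ is strictly convex.
Hence there is a unique minimizer.

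Let $\pi$ be an equilibrium with density $f$.
Comparison with a fixed destination shows that its average cost is finite.
For any coupling $\pi'$ of $m$ with a density $g$, the equilibrium condition gives
\[
\int|x-y|^2\dif\pi\le\int|x-y|^2\dif\pi'+\lambda\int f^q(g-f)
\le\int|x-y|^2\dif\pi'+\frac\lambda p\big(U(g)-U(f)\big).
\]
So $f=f_\lambda$, and $\pi$ is an optimal plan.

Conversely, let $f=f_\lambda$ and let $\pi$ be an optimal plan.
Given a Borel set $N\subset\R^{2d}$ and a ball $B$, redirect a fraction $\epsilon$ of the players in $N$ uniformly over $B$.
Differentiating at $\epsilon=0$, and using that $N$ is arbitrary, we obtain
\[
|x-y|^2+\lambda f(y)^q\le\frac1{|B|}\int_B\big(|x-z|^2+\lambda f(z)^q\big)\dif z
\]
for all rational balls $B$ and all $(x,y)$ in a set $\Gamma$ of full $\pi$-measure.
Put
\[
h(z)=\sup_{(x,y)\in\Gamma}\big(|x-y|^2+\lambda f(y)^q-|x-z|^2\big).
\]
By Lebesgue's differentiation theorem, $h\le\lambda f^q$ a.e.
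The function $h+|z|^2$ is convex, so $h$ is finite and continuous.
Also $h(y)\ge\lambda f(y)^q$ when $(x,y)\in\Gamma$.
Therefore $\lambda f^q=h_+$ a.e.
With this continuous representative of $f$, the plan $\pi$ is an equilibrium and (1) holds.
The first order condition in $y$ is (2), which determines $\pi$.

By (1), we have $\lambda f(z)^q\ge\lambda f(y)^q-|z-y|^2$ on a half-space whose boundary contains $y$.
So the ball centered at $y$ with radius $(\lambda f(y)^q/2)^{1/2}$ carries mass $\gtrsim f(y)^{1+k/2}$.
This gives (3).
\end{proof}

From now on, $f=f_1$ is the equilibrium density and $g=f_p$ is the minimizer of $S$.
The average cost at equilibrium is $S(f)$, and
\[
\PoA(m)=S(f)/S(g).
\]
A critical point of a convex function is a minimizer, so we also have a way of constructing equilibria.

\begin{lemma}\label{lem:verify}
Let $f$ be a probability density such that $|y|^2+f^q$ is finite and convex.
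If $m\in\mathcal P_2$ is the push-forward of $f$ by $y\mapsto y+\frac12\nabla f^q(y)$, then $f$ is the equilibrium density for $m$.\qed
\end{lemma}

Suppose $m=\sum_ja_j\delta_{x_j}$ is discrete, with distinct $x_j$ and $a_j>0$, and let $C_j=\min J(x_j,\cdot,f)$.
The identity $f^q=h_+$ becomes the formula of \cite{GZ} (see also \cite{Sar}):
\begin{equation}\label{eq:cells}
f(y)^q=\max_j\big(C_j-|y-x_j|^2\big)_+,\qquad E_j:=\{y: f(y)^q=C_j-|y-x_j|^2\}.
\end{equation}
The cells $E_j$ are compact and convex, with disjoint interiors.
The players from $x_j$ fill $E_j$, so $\int_{E_j}f=a_j$.
The function $pg^q$ has the same form, with cells that we call $E_j'$.

\begin{problem}
Find $\sup_m\PoA(m)$ and all the measures $m$ that attain it.
\end{problem}

The answer depends on whether
\begin{equation}\label{eq:D}
p^{1/(k+2)}\ge\frac{2p+k}{p+k+1}.
\end{equation}
Let $s_0=p^{1/(k+2)}$ and
\[
\chi(s)=(k+1)s+p^2s^{-k-1}-2p-k.
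\]
Then $\chi(1)=q^2>0$, $\chi$ is strictly decreasing on $[1,s_0]$, and \eqref{eq:D} says exactly that $\chi(s_0)\ge0$.

\begin{definition}\label{def:constants}
Given $d$ and $q$,
\begin{itemize}
\item let $\tau=s_0$ if \eqref{eq:D} holds, and otherwise let $\tau$ be the zero of $\chi$ in $(1,s_0)$;
\item let $\mu=p\tau^{-k-1}$ and $\sigma=(\tau-1)/(\mu-1)$;
\item let $P=P(d,q)$ be $\dfrac{k+2p}{(k+2)\,p^{2/(k+2)}}$ if \eqref{eq:D} holds, and $\dfrac1{\mu(2-\mu)}$ otherwise;
\item for $c\in\R^d$ and $r>0$, let $b_{c,r}(y)=\big(\sigma(r^2-|y-c|^2)_+\big)^{1/q}$; and
\item let $m_{c,r}$ be the push-forward of $b_{c,r}\dif y$ by $y\mapsto c+(1-\sigma)(y-c)$.
\end{itemize}
\end{definition}

If \eqref{eq:D} holds, then $\mu=\tau$ and $\sigma=1$, so $m_{c,r}$ is a multiple of $\delta_c$.
If it fails, then $1<\tau<s_0<\mu$ and $0<\sigma<1$, so $m_{c,r}$ has a Barenblatt profile as its density.
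Our main results are the following.

\begin{theorem}[Sharp bound and worst cases]\label{thm:main}
Let $d\ge1$ and $q>0$.
Every $m\in\mathcal P_2$ satisfies $\PoA(m)\le P(d,q)$.
Equality holds if and only if $m$ is a finite or countable sum $\sum_jm_{c_j,r_j}$ for which the open balls $B(c_j,\tau r_j)$ are pairwise disjoint.
\end{theorem}

\begin{theorem}[Discrete data]\label{thm:rate}
Let $P_n$ be the supremum of $\PoA(m)$ over discrete $m$ with at most $n$ atoms.
If \eqref{eq:D} holds, then $P_n=P$ for every $n\ge1$.
If it fails, then
\[
n^{-2/d}\lesssim P-P_n\lesssim n^{-2/d}.
\]
\end{theorem}

\begin{corollary}[Linear penalization]\label{cor:linear}
Let $q=1$.
If $d=1$, then $\PoA(m)\le5/(3\cdot2^{2/3})$, with equality if and only if $m$ is a finite or countable sum $\sum_ja_j\delta_{x_j}$, $a_j>0$, such that
\[
|x_i-x_j|\ge(3a_i/2)^{1/3}+(3a_j/2)^{1/3}\qquad\text{for all }i\ne j.
\]
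If $d\ge2$, then every worst initial measure has a density.
Moreover,
\[
\sup_dP(d,1)=\lim_{d\to\infty}P(d,1)=\frac1{\mu_\infty(2-\mu_\infty)}<1.082,
\]
where $\mu_\infty>1$ solves $2\mu_\infty-\log\mu_\infty=3-\log2$.
\end{corollary}

Section \ref{sec:structure} compares $S(f)$ with $S(g)$ for discrete data.
Section \ref{sec:bound} proves the bound in Theorem \ref{thm:main}, and Section \ref{sec:equality} treats the case of equality and the corollary.
Section \ref{sec:rate} proves Theorem \ref{thm:rate}.
Running costs are considered in Section \ref{sec:running}.

\section{Structure of the social cost}\label{sec:structure}

\subsection{Pointwise inequalities}

Set
\[
A_1=\mu(2-\mu),\qquad A_2=\tau^{-k}+\frac{\mu k}p(\tau-1).
\]

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item For $x,y,z\in\R^d$ and $e=z-x-\mu(y-x)$,
\[
|z-x|^2=A_1|y-x|^2+2\mu(y-x)\cdot(z-y)+|e|^2.
\]
\item On positive definite symmetric matrices, the function
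\[
\Theta(M)=(\det M)^{-q}+\frac{\mu q}p(\tr M-d)-A_2
\]
is convex and nonnegative, and it vanishes only at $M=\tau I$.
\item If \eqref{eq:D} fails, then $A_1=A_2=1/P>0$. In all cases, for numbers $K,U>0$,
\begin{align}
\kappa K\le U&\ \Longrightarrow\ A_1K+A_2U\ge(K+U)/P,\label{eq:mean}\\
\kappa K=\sigma U&\ \Longrightarrow\ \mu^2K+\tau^{-k}U=(K+U)/P.\label{eq:attain}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), expand $|e|^2$.
For (2), the function $\exp(-q\log\det M)$ is strictly convex.
We have $\Theta(\tau I)=0$, and the gradient there is $q(\mu/p-\tau^{-k-1})I=0$.

For (3), the relation $\tau^{-k}=\mu\tau/p$ gives $A_2-A_1=\mu\chi(\tau)/p$.
If $\kappa K=\sigma U$, then $\frac{\mu k}p(\tau-1)U=2\mu(\mu-1)K$, and so
\[
A_1K+A_2U=\mu^2K+\tau^{-k}U.
\]
When \eqref{eq:D} fails, $A_1=A_2>0$, and all the claims follow.
When \eqref{eq:D} holds, $A_2\ge A_1$ and $\sigma=1$.
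Subject to $\kappa K\le U$, the mean $(A_1K+A_2U)/(K+U)$ is then smallest at $\kappa K=U$.
Its value there is $(\tau^2+\kappa\tau^{-k})/(1+\kappa)=1/P$.
\end{proof}

\subsection{The walls between cells}

In the rest of this section $m$ is discrete, and $E_j^\circ$ is the interior of $E_j$.

\begin{lemma}\label{lem:walls}
Let $G_j$ be compact convex sets such that
\begin{equation}\label{eq:monotone}
(z_i-z_j)\cdot(x_i-x_j)\ge0\qquad\text{for all }z_i\in G_i,\ z_j\in G_j.
\end{equation}
Let $\psi_j:\R^d\to\R$ be convex with $\nabla\psi_j\in G_j$ a.e., and let the measure $\Delta\psi_j$ be its distributional Laplacian.
Then
\[
2\sum_j\int_{E_j}f(y)\,(y-x_j)\cdot(\nabla\psi_j-y)\dif y
\ge\frac qp\Big(\sum_j\int_{E_j^\circ}f^p\dif(\Delta\psi_j)-d\,U(f)\Big).
\]
In particular, $\kappa K(f)\le U(f)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cells}, $f^p$ is Lipschitz with compact support, and $2f(y)(y-x_j)=-\frac qp\nabla f^p$ in $E_j^\circ$.
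Suppose first that the $\psi_j$ are smooth, and integrate by parts in each cell.
The interior terms give the right-hand side.

The boundary terms vanish where $f=0$.
What remains of the boundaries consists of the flat walls $E_i\cap E_j$.
On such a wall, the outer normal of $E_j$ is $(x_i-x_j)/|x_i-x_j|$.
The two cells therefore contribute a total of
\[
\frac qp\int_{E_i\cap E_j}f^p\,(\nabla\psi_i-\nabla\psi_j)\cdot\frac{x_i-x_j}{|x_i-x_j|}\dif\mathcal H^{d-1}\ge0.
\]

In general, mollify $\psi_j$.
The gradients stay in $G_j$ and converge a.e., so the left-hand side converges.
The Laplacians are nonnegative and converge locally weakly as measures.
Since $f^p\mathbf 1_{E_j^\circ}$ is lower semicontinuous, the inequality passes to the limit.

Finally, the choice $G_j=\{x_j\}$ and $\psi_j(y)=x_j\cdot y$ gives $-2K(f)\ge-\frac kpU(f)$.
\end{proof}

\subsection{Comparing the two sets of bubbles}

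We recall the theorems of Brenier and McCann \cite{Bre,McC}.
If $\rho_0$ and $\rho_1$ are densities of equal mass with finite second moments, then the gradient of some convex function $\psi$ pushes $\rho_0$ forward to $\rho_1$.
If $\rho_1$ is supported in a compact convex set $G$, we may take $\psi$ finite on $\R^d$ with $\nabla\psi\in G$.
For any convex $\psi$ whose gradient pushes $\rho_0$ to $\rho_1$, the density $M$ of the absolutely continuous part of $D^2\psi$ satisfies $\rho_1(\nabla\psi)\det M=\rho_0$ at $\rho_0$-a.e.\ point.
Consequently,
\begin{equation}\label{eq:MA}
\int\rho_1^p=\int\rho_0^p\,(\det M)^{-q}.
\end{equation}

Apply this to $f\mathbf 1_{E_j}$ and $g\mathbf 1_{E_j'}$, which both have mass $a_j$, to obtain $\psi_j$ and $M_j$.
Let $\Delta^s\psi_j\ge0$ be the singular part of $\Delta\psi_j$, and put $e_j(y)=\nabla\psi_j(y)-x_j-\mu(y-x_j)$.

\begin{proposition}\label{pr:deficit}
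For discrete $m$,
\[
S(g)\ge A_1K(f)+A_2U(f)+\sum_j\mathcal D_j\ge\frac{S(f)}P+\sum_j\mathcal D_j,
\]
where
\[
\mathcal D_j=\int_{E_j}f|e_j|^2+\int_{E_j}f^p\,\Theta(M_j)+\frac{\mu q}p\int_{E_j^\circ}f^p\dif(\Delta^s\psi_j)\ge0.
\]
\end{proposition}

\begin{proof}
The planner sends the players at $x_j$ to $E_j'$.
Thus, by \eqref{eq:MA},
\[
S(g)=\sum_j\int_{E_j}\Big(f\,|\nabla\psi_j-x_j|^2+f^p(\det M_j)^{-q}\Big).
\]
Adding the inequalities that define $E_i'$ and $E_j'$ shows that the sets $G_j=E_j'$ satisfy \eqref{eq:monotone}.
Expand $|\nabla\psi_j-x_j|^2$ by Lemma \ref{lem:algebra}(1), and bound the cross term by Lemma \ref{lem:walls}, writing $\Delta\psi_j=\tr M_j\dif y+\Delta^s\psi_j$.
By the definition of $\Theta$, this is the first inequality.
The second follows from \eqref{eq:mean}, since $\kappa K(f)\le U(f)$.
\end{proof}

\section{Proving the Upper Bound}\label{sec:bound}

We pass to general initial measures, keeping one of the remainder terms for later use.

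\begin{theorem}\label{thm:bound}
Let $m\in\mathcal P_2$.
There are random vectors $X,Y,Z$ with laws $m,f,g$ such that $(X,Y)$ and $(X,Z)$ are optimal couplings and
\[
S(g)-\E|Z-X-\mu(Y-X)|^2\ge A_1K(f)+A_2U(f)\ge S(f)/P.
\]
In particular, $\PoA(m)\le P$.
\end{theorem}

\begin{proof}
If $m$ is discrete, let $Y$ have density $f$, and set $X=x_j$ and $Z=\nabla\psi_j(Y)$ when $Y\in E_j$.
Proposition \ref{pr:deficit} gives the result.

In general, take discrete measures $m_n\to m$ in $W_2$, with corresponding densities $f^{(n)},g^{(n)}$ and triples $(X_n,Y_n,Z_n)$.
By minimality,
\begin{equation}\label{eq:limsup}
\limsup_n\Big(\E|X_n-Y_n|^2+\frac1pU(f^{(n)})\Big)\le\lim_n\Big(W_2^2(m_n,f)+\frac1pU(f)\Big)=V_1(f).
\end{equation}
The analogous inequality holds for $Z_n$, $g^{(n)}$, and $V_p$.
Hence the triples have bounded second moments, and a subsequence converges in law to some $(X,Y,Z)$.

Both terms on the left of \eqref{eq:limsup} are lower semicontinuous, and $f$ is the only minimizer of $V_1$.
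It follows that $Y$ has density $f$, that $(X,Y)$ is optimal, and that $\E|X_n-Y_n|^2\to K(f)$ and $U(f^{(n)})\to U(f)$.
The same argument applies to $Z_n$.
Since $\E|Z-X-\mu(Y-X)|^2$ is also lower semicontinuous, both inequalities pass to the limit.
\end{proof}

\section{Proving the Characterization of Worst Cases}\label{sec:equality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the case of equality remains.

\emph{Sufficiency.}
Let $m=\sum_jm_{c_j,r_j}$ be as in the statement, and put $f=\sum_jb_{c_j,r_j}$.
The radii are bounded because the total mass is $1$.
Since the supports are disjoint and $\sigma\le1$, the function $|y|^2+f^q$ is a finite-valued supremum of convex functions.
On $B(c_j,r_j)$ we have
\[
x:=y+\tfrac12\nabla f^q=c_j+(1-\sigma)(y-c_j).
\]
By Lemma \ref{lem:verify}, $f$ is the equilibrium density.
As $y-x=\sigma(y-c_j)$, integration by parts in each ball gives
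\[
2K(f)=-\frac{\sigma q}p\sum_j\int_{B(c_j,r_j)}\nabla f^p\cdot(y-c_j)=\frac{\sigma k}pU(f),
\]
that is, $\kappa K(f)=\sigma U(f)$.

Now send the player who chose $y\in B(c_j,r_j)$ to $z=c_j+\tau(y-c_j)$ instead.
Then $z-x=\mu(y-x)$.
The dilated balls are disjoint, so this plan costs $\mu^2K(f)+\tau^{-k}U(f)$, which equals $S(f)/P$ by \eqref{eq:attain}.
Hence $\PoA(m)=P$.

\emph{Necessity.}
Suppose $S(g)=S(f)/P$.
Theorem \ref{thm:bound} gives
\begin{equation}\label{eq:rigid}
Z-X=\mu(Y-X)\ \text{ a.s.},\qquad S(g)=A_1K(f)+A_2U(f).
\end{equation}
By Lemma \ref{lem:var}, $X=\nabla\phi(Z)$ for the convex function $\phi=\frac12(|z|^2+pg^q)$.
Therefore $Y=\nabla\Psi(Z)$, where
\[
\Psi(z)=\Big(1-\frac1\mu\Big)\phi(z)+\frac{|z|^2}{2\mu}.
\]
Since $\mu>1$, $\Psi$ is strongly convex.
Its Legendre transform $\psi$ thus has a globally Lipschitz gradient, and $Z=\nabla\psi(Y)$.
Put $M=D^2\psi$.

Using $X=Y+\frac12\nabla f^q(Y)$, we find
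\[
2\,\E\,(Y-X)\cdot(Z-Y)=-\frac qp\int\nabla f^p\cdot(\nabla\psi-y)=\frac qp\int f^p(\tr M-d).
\]
To justify the last step, first replace $f^p$ by $(f^p-\epsilon)_+$, which is Lipschitz with compact support by Lemma \ref{lem:var}, and then let $\epsilon\to0$ by dominated convergence.
Lemma \ref{lem:algebra}(1) and \eqref{eq:MA} now give
\[
S(g)=A_1K(f)+A_2U(f)+\int f^p\,\Theta(M).
\]
By \eqref{eq:rigid}, $M=\tau I$ a.e.\ on the open set $\{f>0\}$.

Let $\Omega_j$ be a connected component of this set.
Because $\nabla\psi$ is Lipschitz and $\tau\neq1$, there is a point $c_j$ such that $\nabla\psi(y)=c_j+\tau(y-c_j)$ on $\Omega_j$.
The first identity in \eqref{eq:rigid} says that $\nabla\psi-y=-\frac{\mu-1}2\nabla f^q$ there.
Hence $f^q=\sigma(r_j^2-|y-c_j|^2)$ on $\Omega_j$ for some $r_j>0$.
As $f$ is positive in $\Omega_j$ and vanishes on its boundary, $\Omega_j=B(c_j,r_j)$.
Thus $f=\sum_jb_{c_j,r_j}$, and Lemma \ref{lem:var}(2) gives $m=\sum_jm_{c_j,r_j}$.

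Finally, $Y=\nabla\Psi(Z)$ implies that $\nabla\Psi(z)\in\Omega_j$ for a.e.\ $z\in B(c_j,\tau r_j)$.
The $\Omega_j$ are disjoint, so these balls are disjoint as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
For $q=1$, condition \eqref{eq:D} reads $(1+\frac1{d+3})^{d+2}\le2$.
The left side increases with $d$.
It equals $125/64<2$ at $d=1$ and $1296/625>2$ at $d=2$.
For $d=1$ we have $\tau=2^{1/3}$ and $m_{c,r}=\frac43r^3\delta_c$, which gives the separation condition.

For $d\ge2$ we have $1<\mu<2$, and the equation $\chi(\tau)=0$ becomes
\[
4-2\mu=1+(d+1)\big((2/\mu)^{1/(d+1)}-1\big).
\]
The right side is at least $1+\log(2/\mu)$, and converges to it uniformly on $[1,2]$ as $d\to\infty$.
Since $2\mu-\log\mu$ is increasing on $[1,2]$, it follows that $\mu\le\mu_\infty$ and $\mu\to\mu_\infty$.
Evaluating this function shows that $1.27<\mu_\infty<1.275$.
So the limit of $P(d,1)$ lies between $P(1,1)$ and $1.082$.
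\end{proof}

\section{Proving the Rate for Discrete Data}\label{sec:rate}

If \eqref{eq:D} holds, a single Dirac mass attains $P$.
Assume for the rest of this section that \eqref{eq:D} fails, so that $\mu>\tau$.
The first term of $\mathcal D_j$ asks that $\nabla\psi_j$ dilate the cell by $\mu$, while the other two ask that it dilate the cell by $\tau$.
The next lemma measures this conflict.

\begin{lemma}\label{lem:conflict}
For every discrete $m$ and every $j$, we have $\mathcal D_j\gtrsim a_j^{1+2/d}$.
\end{lemma}

\begin{proof}
By John's theorem \cite{John}, there are a point $y_0$ and a centered ellipsoid $L$ with $y_0+L\subset E_j\subset y_0+dL$.
Let $\ell$ be the length of the longest semiaxis of $L$, and let $v$ be a unit vector along it.
Let $\omega$ be the interior of $y_0+\frac12L$, and let $h=f(y^*)$ be the maximum of $f$ on $E_j$.
We claim that
\begin{equation}\label{eq:john}
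f\gtrsim h\ \text{ on }\omega,\qquad \ell^2\le h^q,\qquad a_j\lesssim h|\omega|\lesssim\ell^d.
\end{equation}
If $y\in\omega$, then $y+(y-y^*)/(2d+1)\in y_0+L$.
Since $f^q$ is concave and nonnegative on $E_j$, this gives $f(y)^q\ge h^q/(2d+2)$.
Next, by \eqref{eq:cells}, $f(y_0)^q$ exceeds the average of the two values $f(y_0\pm\ell v)^q$ by exactly $\ell^2$.
Lastly, $a_j\le h|E_j|$, and $h\lesssim1$ by Lemma \ref{lem:var}.
This proves \eqref{eq:john}.

By an affine change of variables in a fixed bump function, choose $\zeta\in C_c^\infty(\omega)$ with $0\le\zeta\le1$, $\int\zeta\gtrsim|\omega|$, and $|\partial_v\zeta|\lesssim1/\ell$.
In the sense of distributions,
\[
\mu+\partial_v(e_j\cdot v)=\partial_{vv}\psi_j\le v\cdot M_jv+\Delta^s\psi_j.
\]
Testing against $\zeta$ gives
\[
(\mu-\tau)\int\zeta\le\int\zeta\,\|M_j-\tau I\|+\Delta^s\psi_j(\omega)+\int|\partial_v\zeta|\,|e_j|.
\]
The convex function $\Theta$ vanishes only at $\tau I$, so it grows at least linearly outside any neighborhood of that point.
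Hence $\|M-\tau I\|-\frac12(\mu-\tau)\lesssim\Theta(M)$.
Using this in the first term and Young's inequality in the last, we obtain
\[
|\omega|\lesssim\int_\omega\Theta(M_j)+\Delta^s\psi_j(\omega)+\ell^{-2}\int_\omega|e_j|^2.
\]
Multiply by $h\ell^2$.
By \eqref{eq:john}, $h\ell^2\le h^p\lesssim f^p$ and $h\lesssim f$ on $\omega$.
Therefore
\[
\mathcal D_j\gtrsim h|\omega|\ell^2\gtrsim a_j^{1+2/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $m$ have at most $n$ atoms.
Proposition \ref{pr:deficit}, Lemma \ref{lem:conflict}, and Jensen's inequality give
\[
S(g)-S(f)/P\gtrsim\sum_ja_j^{1+2/d}\ge n^{-2/d}.
\]
Convolving $m$ with the uniform density on the unit ball shows that $S(g)\lesssim1$.
Hence $P-P_n\gtrsim n^{-2/d}$.

For the reverse inequality we may assume that $n$ is large, since $P_n\ge1$.
We may also use measures of any total mass.
Indeed, multiplying lengths by $s$ and densities by $s^{2/q}$ multiplies masses by $s^{d+2/q}$ and every player's cost by $s^2$, and so leaves the price of anarchy unchanged.

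Choose $y_1,\dots,y_n$ so that every point of the unit ball lies within $\epsilon\lesssim n^{-1/d}$ of one of them.
Define
\[
f(y)^q=\max_j\big(\sigma(1-|y|^2)-(1-\sigma)|y-y_j|^2\big)_+.
\]
Then $|y|^2+f^q$ is convex.
Where $f>0$ and $y_j$ is the nearest of the chosen points, we have
\[
x:=y+\tfrac12\nabla f^q=(1-\sigma)y_j.
\]
By Lemma \ref{lem:verify}, $f$ is the equilibrium density for a measure with at most $n$ atoms.
For small $\epsilon$, we have $\int f\lesssim1$ and $S(f)\ge U(f)\gtrsim1$.

Send the player who chose $y$ to $z=\tau y$ instead.
In the notation of Lemma \ref{lem:algebra}(1),
\[
e=-(\mu-1)(1-\sigma)(y-y_j),
\]
and
\[
2\int f\,(y-x)\cdot(z-y)=-\frac qp(\tau-1)\int\nabla f^p\cdot y=\frac kp(\tau-1)U(f).
\]
The new congestion cost is $\tau^{-k}U(f)$.
Since $A_1=A_2=1/P$, the new plan costs exactly
\[
A_1K(f)+A_2U(f)+\int f|e|^2=\frac{S(f)}P+O(\epsilon^2).
\]
It follows that $P-P_n\lesssim\epsilon^2\lesssim n^{-2/d}$.
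\end{proof}

\section{Proving the Bound with Running Costs}\label{sec:running}

Let $d=1$, and consider \eqref{eq:mfg} with $F=\alpha\rho^q$ and $G=\beta\rho^q$, where $\alpha,\beta\ge0$ are not both zero and $T>0$.
(See \cite{CMP} for the related planning problem with a Dirac initial mass.)
A \emph{plan} is a probability measure $Q$ on paths $\gamma\in H^1(0,T)$ under which $\gamma(0)$ has law $m$.
Let $\rho_t$ be the law of $\gamma(t)$, let $\nu=\alpha\dif t+\beta\delta_T$ on $[0,T]$, and set
\[
\mathcal K(Q)=\frac12\int\!\!\int_0^T|\dot\gamma|^2\dif t\dif Q,\qquad
\mathcal U(Q)=\int U(\rho_t)\dif\nu(t),\qquad
\mathcal S=\mathcal K+\mathcal U.
\]
As is usual for potential games \cite{LL,BCS}, a \emph{variational equilibrium} is a plan of finite cost that minimizes $\mathcal K+\mathcal U/p$.

\begin{theorem}\label{thm:running}
Let $d=1$ and $m\in\mathcal P_2$.
Every variational equilibrium $Q$ satisfies
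\[
\mathcal S(Q)\le P(1,q)\inf\mathcal S.
\]
If $q<2$, a variational equilibrium exists.
If in addition \eqref{eq:D} holds, as it does for $q=1$, then a Dirac mass gives equality for every $\alpha$, $\beta$, and $T$.
\end{theorem}

\begin{proof}
Let $Y(t,\cdot)$ be the quantile function of $\rho_t$ on $(0,1)$.
Write $Y'$ for its a.e.\ derivative in the quantile variable, and $\dot Y$ for its derivative in time.
We use two standard facts (see \cite{San}): quantile functions embed $(\mathcal P_2,W_2)$ isometrically in $L^2(0,1)$, and $U(\rho_t)=\int_0^1(Y')^{-q}$.
The first gives $Y\in H^1(0,T;L^2)$ and $\frac12\|\dot Y\|^2\le\mathcal K(Q)$, where the norm is that of $L^2((0,T)\times(0,1))$.

Let $\mathcal C$ be the closed convex set of all $Y\in H^1(0,T;L^2)$ that are nondecreasing in the quantile variable and start from the quantile function $Y_0$ of $m$.
Each $Y\in\mathcal C$ defines a plan with
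\[
\mathcal K=\tfrac12\|\dot Y\|^2,\qquad \mathcal U=\int\!\!\int_0^1(Y')^{-q}\dif\nu.
\]
So both minimization problems may be posed on $\mathcal C$, and an equilibrium $Q$ has the same values of $\mathcal K$ and $\mathcal U$ as its quantile function $Y$.

Let $Z\in\mathcal C$ and $M=Z'/Y'$.
Differentiating $\mathcal K+\mathcal U/p$ along $Y+s(Z-Y)$ at $s=0^+$ gives
\begin{equation}\label{eq:variation}
\langle\dot Y,\dot Z-\dot Y\rangle\ge\frac qp\int\!\!\int_0^1(Y')^{-q}(M-1)\dif\nu.
\end{equation}
Here monotone convergence applies, because $(1+s(M-1))^{-q}$ is convex in $s$ and is at most $2^q$ for $s\le\frac12$.
Taking $Z\equiv Y_0$ and using $M\ge0$, we get $\kappa\mathcal K(Y)\le\mathcal U(Y)$.

Now let $Z$ have finite cost.
Apply Lemma \ref{lem:algebra}(1) to $(0,\dot Y,\dot Z)$, and then use \eqref{eq:variation} and \eqref{eq:mean}:
\[
\mathcal S(Z)\ge A_1\mathcal K(Y)+A_2\,\mathcal U(Y)+\int\!\!\int_0^1(Y')^{-q}\,\Theta(M)\dif\nu\ge\frac{\mathcal S(Y)}P.
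\]

If $q<2$, then $Z(t,w)=Y_0(w)+t^\theta w$ has finite cost for $\frac12<\theta<\frac1q$.
The functional $\mathcal K+\mathcal U/p$ is convex, coercive, and lower semicontinuous on $\mathcal C$, so it has a minimizer $Y$.
If $m=\delta_0$, then $sY\in\mathcal C$ for all $s>0$, and minimality at $s=1$ gives $\kappa\mathcal K(Y)=\mathcal U(Y)$.
Under \eqref{eq:D}, it follows from \eqref{eq:attain} that $\mathcal S(\tau Y)=\mathcal S(Y)/P$.
\end{proof}

\section{Numerical Values}

The constants in Definition \ref{def:constants} require at most the solution of the scalar equation $\chi(\tau)=0$.
The table below gives rounded values, together with the network bound of \cite{RT,R}.
It also lists the price of anarchy of one Dirac mass.
In that case $g$ is the dilation of $f$ by $s_0$, so $\PoA(\delta_0)=(k+2p)/((k+2)s_0^2)$.

\begin{center}
\begin{tabular}{cc|cc|ccc}
$q$ & $d$ & $\tau$ & $\sigma$ & $\PoA(\delta_0)$ & $P(d,q)$ & network bound\\ \hline
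1 & 1 & 1.2599 & 1 & 1.0499 & 1.0499 & 1.3333\\
1 & 2 & 1.1722 & 0.71 & 1.0607 & 1.0620 & 1.3333\\
1 & 3 & 1.1244 & 0.50 & 1.0610 & 1.0673 & 1.3333\\
1 & $\to\infty$ & 1 & 0 & 1 & 1.0817 & 1.3333\\ \hline
2 & 1 & 1.2995 & 0.82 & 1.1547 & 1.1559 & 1.6258\\
2 & 2 & 1.1665 & 0.43 & 1.1556 & 1.1786 & 1.6258\\
2 & 3 & 1.1153 & 0.29 & 1.1398 & 1.1878 & 1.6258
\end{tabular}
\end{center}

The behavior in high dimension has a simple explanation.
Players who leave a Dirac mass spend $K=kU/(2p)$ on travel.
For large $d$, almost all of their cost is therefore travel, which imposes nothing on anyone else.
The worst populations start partly spread out, so that travel and congestion remain comparable.

\section{Conclusion}

We have determined the exact price of anarchy of the one-shot game with power penalization, and all of its worst initial measures in $\mathcal P_2$.
For the model of \cite{GZ}, selfish play raises the average cost by less than five percent, and separated atoms are exactly the worst case.
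On the line, this constant is unchanged by a running cost proportional to the density.
Our proof for running costs relies on quantile functions, and we do not know whether $P(d,q)$ remains an upper bound for \eqref{eq:mfg} with $F=\alpha\rho^q$ when $d\ge2$.

\begin{thebibliography}{CNV04}

\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem[BC16]{BC} A.~Blanchet and G.~Carlier, Optimal transport and Cournot--Nash equilibria, \emph{Math. Oper. Res.} 41 (2016); arXiv:1206.6571.

\bibitem[BCS17]{BCS} J.-D.~Benamou, G.~Carlier, and F.~Santambrogio, Variational mean field games, in \emph{Active Particles, Vol.~1}, Birkh\"auser, 2017.

\bibitem[Bre91]{Bre} Y.~Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

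\bibitem[CGT18]{CGT} R.~Carmona, C.~V.~Graves, and Z.~Tan, Price of anarchy for mean field games, arXiv:1802.04644.

\bibitem[CMP25]{CMP} P.~Cardaliaguet, S.~Munoz, and A.~Porretta, Transporting a Dirac mass in a mean field planning problem, arXiv:2506.16041.

\bibitem[CNV04]{CNV} D.~Cordero-Erausquin, B.~Nazaret, and C.~Villani, A mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg inequalities, \emph{Adv. Math.} 182 (2004), 307--332.

\bibitem[CR18]{CR} P.~Cardaliaguet and C.~Rainer, On the (in)efficiency of MFG equilibria, arXiv:1802.06637.

\bibitem[CSS08]{CSS} J.~R.~Correa, A.~S.~Schulz, and N.~E.~Stier-Moses, A geometric approach to the price of anarchy in nonatomic congestion games, \emph{Games Econom. Behav.} 64 (2008), 457--469.

\bibitem[GZ24]{GZ} P.~J.~Graber and B.~Zimmerman, A model problem for first order mean field games with discrete initial data, arXiv:2405.01424.

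\bibitem[HMC06]{HMC} M.~Huang, R.~P.~Malham\'e, and P.~E.~Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem[Joh48]{John} F.~John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R.~Courant}, Interscience, 1948, 187--204.

\bibitem[LL07]{LL} J.-M.~Lasry and P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem[McC97]{McC} R.~J.~McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem[Rou03]{R} T.~Roughgarden, The price of anarchy is independent of the network topology, \emph{J. Comput. System Sci.} 67 (2003), 341--364.

\bibitem[RT04]{RT} T.~Roughgarden and \'E.~Tardos, Bounding the inefficiency of equilibria in nonatomic congestion games, \emph{Games Econom. Behav.} 47 (2004), 389--403.

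\bibitem[San15]{San} F.~Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

\bibitem[Sar20]{Sar} C.~Sarrazin, Lagrangian discretization of variational mean field games, arXiv:2010.11519.

\end{thebibliography}

\end{document}
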